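# RESOURCE ALLOCATION AMONG SIMULATION TIME STEPS WHEN THE COVARIANCES ARE UNCERTAIN

Claude

*Autonomous unpublished manuscript*

Stopping some simulated paths early can reduce the variance of an estimate of an expected sum of cashflows, but the convex hull allocation of Glasserman and Staum requires the covariance matrix of the cashflows. This paper treats the problem in which that matrix is known only to lie in a given set, each member of which has its own error target. We assume finite variances, known deterministic step costs, and independent paths that cannot be split, and we charge only for simulation steps. Among all adaptive unbiased methods, the least budget that meets the targets for every distribution with covariance in the set lies between $B$ and $B+D$. Here $B$ is the convex hull value of a least favorable mixture of residual variance profiles, and $D$ depends only on the step costs. If bias is allowed, the lower bound becomes $B/e$, and this constant cannot be improved. As a special case, take $m\geqslant16$ steps of unit cost and $A\geqslant256$. To match, for every distribution, the variance that the convex hull allocation achieves with budget $A$, an unbiased method that knows nothing about the distribution needs a budget of $(1+1/2+\cdots+1/m)A+\Theta(m\min\{m,\sqrt A\})$. We also find the best asymptotic variance, at nonsingular Gaussian distributions, that is compatible with such a guarantee.

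(*Simulation, efficiency: variance reduction. Statistics, design of experiments: minimax sequential design.*)

## 1. INTRODUCTION

A simulation with a fixed budget can run a few long paths or many short ones. Glasserman and Staum (2003) found the best mixture of path lengths for estimating an expected sum of cashflows by a sum of sample averages. Their solution is read off the convex hull of a graph determined by the covariance matrix of the cashflows. This paper extends that solution from one known covariance matrix to an arbitrary set of matrices, and from fixed designs to all adaptive methods.

The motivation is that someone who does not know the mean of the cashflows seldom knows their covariances. A pilot run can estimate them, but it may miss a default or a wave of prepayments that accounts for most of the variance. A wrong allocation can be far worse than no early stopping at all. If one cashflow offsets another, stopping paths between the two creates variance that a standard simulation would not have had.

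We formulate the problem in §2. The user lists the covariance matrices considered possible and sets a mean squared error target for each. Theorem 1 in §3 gives the least budget with which an unbiased method can meet all the targets, up to an additive term that depends only on the step costs. The answer involves two convex hulls: we mix the normalized variance profiles of the possible matrices, and apply the Glasserman–Staum construction to the least favorable mixture. Theorem 2 evaluates the answer when nothing is known. With $m$ steps of equal cost, ignorance multiplies the budget by the harmonic number $1+1/2+\cdots+1/m$ to leading order, whereas the sum of sample averages with a fixed allocation needs the factor $m$. Theorem 3 shows that bias can save a factor of $e$, the most that Theorem 1 permits.

Optimization problems like that of Glasserman and Staum arise in randomized multilevel simulation (Rhee and Glynn 2015, Kahalé 2019). For known covariances, optimal linear estimators and allocations are developed by Peherstorfer et al. (2016) and Schaden and Ullmann (2020). Cowen-Breen et al. (2026) prove a minimax theorem for that setting, which is close to the case of Theorem 1 in which the set has one member. Poiani et al. (2023) learn the path lengths during the simulation and, for bounded rewards, come within constant factors of the best fixed schedule.

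The closest precedent for Theorem 2 is Kahalé (2020, Proposition 2.6). For his dimension reduction estimator, whose variance profile is automatically monotone, he shows that sampling in inverse proportion to cumulative cost is within a logarithmic factor of the best tuning. He also uses that allocation as a floor to protect against errors in a pilot run. We borrow both ideas. What we add is a guarantee for arbitrarily correlated cashflows at a finite budget, and lower bounds against all adaptive unbiased methods. These identify the exact leading constant and, for equal costs, the order of the next term. They also show that the floor is necessary.

Our upper bounds choose the surviving paths so as to preserve the weighted averages of past cashflows. This is the principle behind random interpolatory quadrature (Ermakov and Zolotukhin 1960), balanced sampling (Deville and Tillé 2004), and recombination (Litterer and Lyons 2012). Related variance bounds appear in Bansal (2019) and Dereziński et al. (2022), and Wang and Li (2026) study sharp covariance bounds for this kind of sparsification. We use balancing as a tool and claim no novelty for it.

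Section 4 presents the two bounds behind Theorem 1. Section 5 determines what a pilot run can add, §6 discusses effectiveness, and §7 concludes. Proofs are in Appendix A and the algorithm is in Appendix B.

## 2. THE EARLY STOPPING PROBLEM WITH UNCERTAIN COVARIANCES

The goal is to estimate $\mu=\mathbf E[X]$, where $X=X_1+\cdots+X_m$. A *law* is a joint distribution of the cashflows with finite variances, possibly degenerate. Paths are independent draws from the law. Step $k$ of a path reveals $X_k$ at a known cost $c_k>0$, and can be simulated only after the earlier steps of that path. Write $C_k=c_1+\cdots+c_k$ and $C_0=0$.

A *method with budget $C$* repeatedly starts a new path or extends an existing path by one step, and finally reports an estimate $\hat\mu$. Its decisions may depend measurably on all cashflows observed so far and on its own random numbers. Its total cost must be at most $C$, whatever it observes. It may suspend and resume paths, but may not split a path into several continuations.

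A covariance matrix $\boldsymbol\Sigma$ determines two profiles. With $Y_k=X_k+\cdots+X_m$, they are the *tail variances* and the *residual variances*

$$W_k=\mathbf{Var}[Y_k],\qquad r_k=\min_{\beta}\mathbf{Var}\Big[Y_k-\sum_{j<k}\beta_jX_j\Big],\qquad k=1,\dots,m.$$

Replacing $Y_k$ by $X$ does not change the minimum, so $r_1\geqslant\cdots\geqslant r_m$. Also $r_k\leqslant W_k$. The tail variances need not be monotone.

Let $\mathcal N(C)$ be the set of real vectors with $n_1\geqslant\cdots\geqslant n_m>0$ and $\sum_kc_kn_k\leqslant C$. For any profile $\mathbf a\in[0,\infty)^m$, set $a_{m+1}=0$ and define

$$F(\mathbf a,\mathbf n)=\sum_{k=1}^m\frac{a_k-a_{k+1}}{n_k}=\frac{a_1}{n_1}+\sum_{k=2}^ma_k\Big(\frac1{n_k}-\frac1{n_{k-1}}\Big),\tag{1}$$

$$\Phi(\mathbf a)=\inf_{\mathbf n\in\mathcal N(1)}F(\mathbf a,\mathbf n).$$

The *simple estimator* runs $n_k$ paths to step $k$ and adds the sample averages of the cashflows. Its variance is $F(\mathbf W,\mathbf n)$ (Glasserman and Staum 2003, Lemma 1). Ignoring integrality, its best variance at budget $C$ is therefore $\Phi(\mathbf W)/C$.

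Let $u_k^*(\mathbf a)$ be the slope on $[C_{k-1},C_k]$ of the least concave majorant of the points $(C_j,\,a_1-a_{j+1})$, $j=0,\dots,m$. Theorem 1 of Glasserman and Staum states that, if every $a_k>0$, these slopes are positive,

$$\Phi(\mathbf a)=\Big(\sum_{k=1}^mc_k\sqrt{u_k^*(\mathbf a)}\Big)^2,\tag{2}$$

and the infimum is attained at $n_k=\sqrt{u_k^*(\mathbf a)/\Phi(\mathbf a)}$. Their theorem concerns tail variances, but every positive profile is a tail variance profile: take the $Y_k$ independent.

EXAMPLE. Let $X_1=X_2=X_3$ have unit variance, and let the costs be 1. Then $\mathbf W=(9,4,1)$ and $\mathbf r=(9,0,0)$. Hence $\Phi(\mathbf W)=(\sqrt5+\sqrt3+1)^2\approx24.7$, while $\Phi(\mathbf r)=9$.

LEMMA 1. *Formula* (2) *holds for all $\mathbf a\geqslant\mathbf 0$. The function $\Phi$ is continuous, positively homogeneous, and nondecreasing in each coordinate, and $\Phi(\mathbf a)\geqslant c_1a_1$. If $a_{k+1}=0$, then $\Phi(\mathbf a)\leqslant a_1C_k$. If $\mathbf a$ is nonincreasing, then*

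$$\Phi(\mathbf a)\geqslant\sum_{k=1}^m(a_k-a_{k+1})C_k.\tag{3}$$

A *specification* consists of a nonempty set $\mathcal U$ of covariance matrices and a target $\tau(\boldsymbol\Sigma)\geqslant0$ for each. A method *meets* the specification if

$$\mathbf E[(\hat\mu-\mu)^2]\leqslant\tau(\boldsymbol\Sigma)$$

for every law whose covariance matrix $\boldsymbol\Sigma$ is in $\mathcal U$. Let $C_{\rm all}$ be the infimum of the budgets of such methods. Let $C_{\rm unb}$ be the infimum over those that are also unbiased for all of these laws. The resource allocation problem is to find these budgets and a method that achieves them.

## 3. SOLUTION OF THE RESOURCE ALLOCATION PROBLEM

Normalize each residual profile by its target, reading $0/0$ as $0$, and take the closed convex hull:

$$\mathcal K=\overline{\operatorname{conv}}\,\{\mathbf r(\boldsymbol\Sigma)/\tau(\boldsymbol\Sigma):\boldsymbol\Sigma\in\mathcal U\}.$$

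We assume that the normalized profiles are finite and bounded. Otherwise Lemma 2 below shows that no budget suffices. Define

$$B=\max_{\mathbf a\in\mathcal K}\Big(\sum_{k=1}^mc_k\sqrt{u_k^*(\mathbf a)}\Big)^2,\qquad D=\sum_{k=1}^m(k+1)c_k.\tag{4}$$

THEOREM 1. *For every such specification,*

$$B\leqslant C_{\rm unb}\leqslant B+D\qquad\text{and}\qquad B/e\leqslant C_{\rm all}\leqslant B+D.\tag{5}$$

*If the maximum in* (4) *is attained at a profile $\mathbf a^\circ$ with $a_m^\circ>0$, then the balanced stopping method of* §4, *run with*

$$n_k=\Big\lceil\sqrt{B\,u_k^*(\mathbf a^\circ)}\,\Big\rceil,\tag{6}$$

*is unbiased for every law and meets the specification within budget $B+D$.*

The theorem is not asymptotic, and it accounts for integrality. Dividing all targets by a constant multiplies $B$ by that constant and leaves $D$ unchanged.

EXAMPLE. If $\mathcal U$ has one member, then $B=\Phi(\mathbf r)/\tau$. This is at most the budget $\Phi(\mathbf W)/\tau$ required by the simple estimator. It is the value given by the missing data estimator of Glasserman and Staum (2003, §4) when the regression coefficients are known.

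EXAMPLE. Let $\mathcal U$ consist of all matrices with $\mathbf W\leqslant\mathbf b$, and let $\tau$ be constant. Since $\mathbf r\leqslant\mathbf b$, we have $B\leqslant\Phi(\mathbf b)/\tau$. Independent cashflows with tail variances $\min_{j\leqslant k}b_j$ give equality, because the concave majorant in (2) is nondecreasing and so is unchanged when $\mathbf b$ is replaced by its running minimum. Thus the original convex hull value is minimax among adaptive unbiased methods, up to rounding, when only bounds on the tail variances are known.

Now suppose that nothing is known, and that we wish to do as well as someone who knows $\boldsymbol\Sigma$ and has budget $A>0$. Put

$$H=\sum_{k=1}^m\frac{c_k}{C_k}\leqslant1+\ln\frac{C_m}{c_1}.$$

THEOREM 2. *Let $\mathcal U$ contain all covariance matrices, and let the target be either $\Phi(\mathbf W)/A$ or $\Phi(\mathbf r)/A$. Then $B=HA$, and balanced stopping with $n_k=\lceil A/C_k\rceil$ meets the specification within budget $HA+D$. If all costs are 1 and $\kappa=\min\{m,\sqrt A\}\geqslant16$, then*

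$$HA+\frac{m\kappa}{256}\leqslant C_{\rm unb}\leqslant HA+4m\kappa.\tag{7}$$

The smaller target $\Phi(\mathbf r)/A$ thus has the same leading cost as the larger one. For unit costs, $D=m(m+3)/2$. Taking $A\geqslant m^2$ in (7) shows that the order of the additive term in Theorem 1 cannot be reduced. Nor can the constant $1/e$ be improved.

THEOREM 3. *Let $\mathcal U$ consist of the covariance matrices with at most one nonzero diagonal entry, and let the target be $\Phi(\mathbf W)/A$. Then $B=HA$, and $C_{\rm all}/B\to1/e$ along any sequence of problems in which $H\to\infty$ and $A/C_m\to\infty$.*

## 4. RARE EVENTS AND BALANCED STOPPING

Theorem 1 rests on a correspondence between methods and allocations. Every unbiased method has an allocation $\mathbf n$ for which $F(\mathbf r,\mathbf n)$ is a lower bound on its worst-case variance, simultaneously for all $\boldsymbol\Sigma$. Conversely, every allocation has a method for which $F(\mathbf r,\mathbf n)$ is an upper bound, again for all $\boldsymbol\Sigma$.

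For the lower bound, we observe that any covariance matrix can be produced by events so rare that the method probably sees none of them. It then has nothing to which it can adapt. Rare events are used similarly for a single mean by Devroye et al. (2016), and the unbiased case uses an inequality of the type of Chapman and Robbins (1951).

LEMMA 2. *Given a method, let $n_k^0$ be the expected number of paths that it takes to step $k$ when every observed cashflow is zero. Let $\mathbf n\geqslant\mathbf n^0$ be positive. For every $\boldsymbol\Sigma$, the supremum $R$ of the mean squared error over laws with covariance $\boldsymbol\Sigma$ satisfies*

$$R\geqslant F(\mathbf r(\boldsymbol\Sigma),\mathbf n)/e.$$

*If the method is unbiased for these laws, then $R\geqslant F(\mathbf r(\boldsymbol\Sigma),\mathbf n)$.*

For the upper bound we cannot use the missing data estimator with coefficients fitted on the same paths, because it may be biased. For instance, let $X_1$ be standard normal, $X_2=X_1^2$, and $n_2=2$. The fitted estimate of $\mathbf E[X_2]=1$ is

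$$-X_{11}X_{21}+(X_{11}+X_{21})\overline X_{11},$$

where $\overline X_{11}$ averages $X_1$ over all $n_1$ paths. Its expectation is $2/n_1$. The unbiasedness result of Glasserman and Staum (2003, Theorem 2) should therefore be read with coefficients that are fixed or independent of the paths.

Instead we attach weights to the paths and remove paths one at a time. The matrix iteration that proves the next lemma is modeled on the computation of Lewis weights by Cohen and Peng (2015).

LEMMA 3. *Let $\mathbf g$ be a probability vector with $N$ entries, all positive. Let $t_1,\dots,t_N\in\mathbb R^d$, and suppose $J=N-d-1\geqslant2$. From these data one can construct a random probability vector $\mathbf w$ with at least one zero entry such that $\mathbf E[\mathbf w]=\mathbf g$, $\sum_iw_it_i=\sum_ig_it_i$ surely, and*

$$\mathbf E\Big[\Big(\sum_i(w_i-g_i)f_i\Big)^2\Big]\leqslant\frac1{J(J-1)}\sum_ig_if_i^2\qquad\text{for all }\mathbf f\in\mathbb R^N.\tag{8}$$

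*Balanced stopping* takes integers $n_1\geqslant\cdots\geqslant n_m\geqslant1$ and starts $n_1$ equally weighted paths. Before each step $k\geqslant2$, it applies Lemma 3 to the live paths, with $t_i=(X_{i1},\dots,X_{i,k-1})$, until at most $n_k+k$ remain. A path stops when its weight reaches zero. The estimate is the sum over $k$ of the weighted averages of $X_k$, each taken with the weights in force at step $k$.

LEMMA 4. *Balanced stopping takes at most $\min_{j\leqslant k}(n_j+j)$ paths to step $k$. For every law it is unbiased and has variance at most $F(\mathbf r,\mathbf n)$.*

## 5. PILOT RUNS

Theorem 1 says that adaptation does not improve the leading term of the worst-case budget for unbiased methods. It may still help at a particular law. We now ask how much it can help if the guarantee of Theorem 2 must be kept. The obstacle is that no observations can rule out a rarer and larger cashflow.

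LEMMA 5. *Suppose a method is unbiased and has variance at most $\Phi(\mathbf W)/A$ for every law. Fix a law, a step $k$, and an event $E$ determined by the cashflows of a complete path. The expected number of paths that lie in $E$ and are taken to step $k$ is at least $\mathbf P[E]\,A/C_k$.*

Taking $E$ to be the sure event gives a floor on the allocation under every law. For $0<\alpha<1/H$, define

$$\Psi_\alpha(\boldsymbol\Sigma)=\min\{F(\mathbf r,\mathbf q):\mathbf q\in\mathcal N(1),\ q_k\geqslant\alpha/C_k\text{ for all }k\}.\tag{9}$$

THEOREM 4. *Fix $0<\alpha<1/H$.*

(a) *For each $C\geqslant D/(1-\alpha H)$ there is a method with budget $C$ that, for every law, is unbiased and has variance at most $\Phi(\mathbf r)/(\alpha C)$. For each fixed law, these methods satisfy*

$$\limsup_{C\to\infty}C\,\mathbf{Var}[\hat\mu]\leqslant\Psi_\alpha(\boldsymbol\Sigma).$$

(b) *Suppose a method with budget $C$ is unbiased and has variance at most $\Phi(\mathbf W)/(\alpha C)$ for every law. Then $C\,\mathbf{Var}[\hat\mu]\geqslant\Psi_\alpha(\boldsymbol\Sigma)$ at every nonsingular Gaussian law.*

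Adding the floor to $1-\alpha H$ times any allocation in $\mathcal N(1)$ gives a point feasible for (9). Hence

$$\Phi(\mathbf r)\leqslant\Psi_\alpha(\boldsymbol\Sigma)\leqslant\frac{\Phi(\mathbf r)}{1-\alpha H}.$$

The left inequality is an equality whenever the convex hull allocation for $\mathbf r$ lies above the floor. In that case the guarantee costs nothing asymptotically.

## 6. EFFECTIVENESS

The comparisons in this section are analytical. They count simulation steps only, as do the theorems. Lemma 3 requires dense linear algebra for each removal, and this overhead could dominate when steps are cheap. Averaging $G$ independent runs, each with allocation $\lceil n_k/G\rceil$, keeps the matrices smaller and preserves the variance bound, but replaces $D$ by $GD$.

### 6.1. Offsetting Cashflows

Consider the simple estimator with a fixed allocation and the target $\Phi(\mathbf W)/A$. Suppose $n_k<n_{k-1}$ for some $k$. Let $X_{k-1}=-X_k$ be random and let the other cashflows vanish. The target is then zero, but (1) is positive. So the allocation must be constant. The case in which only $X_1$ is random then forces a budget of at least $AC_m/c_1$.

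For 360 monthly steps of unit cost, this is $360A$. By contrast, $H<6.47$ and $D=65{,}340$. If $A$ pays for 10,000 complete paths, balanced stopping meets the same target with less than $6.49A$.

### 6.2. Persistent Cashflows

Let $X_k=Z+\varepsilon_k$, where all the variables on the right are independent with unit variance, and let the costs be 1. With $j=m-k+1$,

$$W_k=j^2+j,\qquad r_k=j^2/k+j.$$

The differences $W_k-W_{k+1}=2j$ decrease in $k$, so $\Phi(\mathbf W)=(\sum_j\sqrt{2j})^2\geqslant8m^3/9$.

Given a budget $C>D$, use the method of Theorem 2 with $A=(C-D)/H$. Its variance is at most

$$\frac1A\sum_kr_k\leqslant\frac{m^2H(H+1)}{C-D}.$$

For $m=360$ and $C=10{,}000\,m$, this is less than 16% of the variance of the optimally allocated simple estimator at the same budget, although no covariance information has been used.

## 7. CONCLUSION

The convex hull solution extends to uncertain covariances when it is applied to a least favorable mixture of residual variance profiles. In the model of §2, the resulting budget is optimal among adaptive unbiased methods up to the additive term $D$. With no information, the leading price is the factor $H$, and a pilot run can improve the allocation only above an explicit floor.

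Two constants remain undetermined. We have found the order of the second term in (7), but not its coefficient. For biased methods with no information about the covariance matrix, we have shown only that the leading price lies between $H/e$ and $H$. Theorem 3 attains the lower value on a smaller set of matrices.

## APPENDIX A: PROOFS

The proofs of the lemmas do not use Theorems 1–4. Several proofs use the following factorization. Gram–Schmidt orthogonalization gives $\boldsymbol\Sigma=\mathbf L\mathbf L^\top$, where $\mathbf L$ is lower triangular and any column with a zero diagonal entry is zero. Choose the signs of the columns so that their sums $\gamma_k$ are nonnegative. Then $r_k=\sum_{j\geqslant k}\gamma_j^2$, so

$$F(\mathbf r,\mathbf n)=\sum_k\frac{\gamma_k^2}{n_k}.\tag{10}$$

In particular, increasing the $n_k$ cannot increase $F(\mathbf r,\mathbf n)$.

PROOF OF LEMMA 1. Homogeneity and monotonicity follow from (1). Because $F(\mathbf a+\epsilon\mathbf 1,\mathbf n)=F(\mathbf a,\mathbf n)+\epsilon/n_m$, we have $\Phi(\mathbf a+\epsilon\mathbf 1)\downarrow\Phi(\mathbf a)$ as $\epsilon\downarrow0$. The value of the concave majorant at each $C_j$ is a maximum of finitely many linear functions of $\mathbf a$, so the slopes $u_k^*$ are continuous. This extends (2) to all $\mathbf a\geqslant\mathbf 0$ and proves continuity.

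Every $\mathbf n\in\mathcal N(1)$ has $n_kC_k\leqslant1$. The two forms of (1) then give (3) and $\Phi(\mathbf a)\geqslant c_1a_1$. Finally, if $a_{k+1}=0$, take $n_1=\cdots=n_k=(1-\epsilon)/C_k$ and let the remaining entries be equal and sufficiently small. Then $F(\mathbf a,\mathbf n)=a_1C_k/(1-\epsilon)$. Let $\epsilon\downarrow0$. ∎

PROOF OF THEOREM 1. *Lower bounds.* Suppose a method with budget $C$ meets the specification. The vector $\mathbf n^0$ of Lemma 2 is nonincreasing and has cost at most $C$. Thus $\mathbf n=\mathbf n^0+\epsilon\mathbf 1\in\mathcal N(C+\epsilon C_m)$.

If the method is unbiased, Lemma 2 gives $F(\mathbf r(\boldsymbol\Sigma),\mathbf n)\leqslant\tau(\boldsymbol\Sigma)$ on $\mathcal U$. By linearity, $F(\mathbf a,\mathbf n)\leqslant1$ on $\mathcal K$. Hence

$$\Phi(\mathbf a)\leqslant(C+\epsilon C_m)F(\mathbf a,\mathbf n)\leqslant C+\epsilon C_m$$

on $\mathcal K$, and $B\leqslant C$. Without unbiasedness, the same argument gives $B\leqslant eC$.

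*Upper bound.* First suppose $a_m^\circ>0$. Profiles in $\mathcal K$ are nonincreasing, so $\mathbf a^\circ$ is positive. Fix $\mathbf a\in\mathcal K$. For $0\leqslant t<1$, let $\mathbf q^t\in\mathcal N(1)$ be the convex hull allocation for the positive profile $\mathbf a^t=(1-t)\mathbf a^\circ+t\mathbf a\in\mathcal K$. Then

$$B\geqslant\Phi(\mathbf a^t)=(1-t)F(\mathbf a^\circ,\mathbf q^t)+tF(\mathbf a,\mathbf q^t)\geqslant(1-t)B+tF(\mathbf a,\mathbf q^t).$$

So $F(\mathbf a,\mathbf q^t)\leqslant B$ for $t>0$. Continuity of the slopes gives $\mathbf q^t\to\mathbf q^0$, and therefore $F(\mathbf a,B\mathbf q^0)\leqslant1$.

The allocation $B\mathbf q^0$ has cost $B$, and rounding it up gives (6). By Lemma 4 and (10), balanced stopping is unbiased and meets every target. Its cost is at most $\sum_kc_k(Bq_k^0+1+k)=B+D$.

In general, apply this argument to $\mathcal K+\epsilon\mathbf 1$, all of whose profiles are positive. Since $F$ is nondecreasing in the profile, the resulting method meets the specification. Its budget is $D+\max_{\mathbf a\in\mathcal K}\Phi(\mathbf a+\epsilon\mathbf 1)$, which tends to $B+D$ by continuity and compactness. ∎

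PROOF OF THEOREM 2. *The value of $B$.* With $n_k=A/C_k$, inequality (3) gives

$$F(\mathbf r,\mathbf n)=\frac1A\sum_k(r_k-r_{k+1})C_k\leqslant\frac{\Phi(\mathbf r)}A\leqslant\frac{\Phi(\mathbf W)}A.\tag{11}$$

This allocation costs $HA$. Hence $B\leqslant HA$, and Lemma 4 gives the assertion about balanced stopping.

Let $\mathbf 1^{(k)}$ consist of $k$ ones followed by zeros. Lemma 1 gives $\Phi(\mathbf 1^{(k)})=C_k$. If only $X_k$ is random and it has unit variance, then $\mathbf r=\mathbf W=\mathbf 1^{(k)}$. So $A\mathbf 1^{(k)}/C_k\in\mathcal K$. Mix these profiles with weights $c_k/(HC_k)$. The mixture has $(a_k-a_{k+1})/c_k=A/(HC_k^2)$. These slopes decrease in $k$, so they equal $u_k^*$, and (2) gives $\Phi(\mathbf a)=HA$.

*The upper bound in* (7). At most $\min_{j\leqslant k}(A/j+j+1)$ paths reach step $k$. If $\kappa=m$, take $j=k$. If $\kappa=\sqrt A$, take $j=\min\{k,\lceil\sqrt A\rceil\}$. In either case the count is at most $A/k+4\kappa$. Sum over $k$.

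*The lower bound in* (7). It suffices to treat the larger target $\Phi(\mathbf W)/A$. Fix an unbiased method with budget $C$ that meets it. Let $\ell=\lfloor\kappa/16\rfloor$ and $\epsilon=2\ell/A$, so that $\ell\epsilon<1$. Give each path a type $Z\in\{0,\dots,\ell\}$, with $\mathbf P[Z=h]=\epsilon$ for $h\geqslant1$. Define a base law through its partial sums:

$$X_1+\cdots+X_k=\begin{cases}\mathbf 1\{Z=k\},&k\leqslant\ell,\\0,&\ell<k\leqslant m.\end{cases}$$

Here $W_1=0$, so the target is zero and $\hat\mu=0$ almost surely.

For $1\leqslant h\leqslant\ell$, form an alternative law by adding $\mathbf 1\{Z=h\}$ to $X_m$. Under it, $\mu=\epsilon$, $W_1\leqslant\epsilon$, and $W_{h+1}=0$. By Lemma 1 the target is at most $\ell\epsilon/A=\epsilon^2/2$.

Run the method under the two laws with the same types and random numbers. If the base run completes no path of type $h$, the runs agree and the alternative run has squared error $\epsilon^2$. This can therefore happen with probability at most $1/2$. Summing over $h$, the base run completes on average at least $\ell/2$ paths of nonzero type.

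By Lemma 5, the base run also takes on average at least $(1-\ell\epsilon)A/k$ paths of type 0 to step $k$. Its expected total count at step $k$ therefore satisfies

$$\bar n_k\geqslant\frac Ak-\frac{2\ell^2}k+\frac\ell2\geqslant\frac Ak+\frac\ell4\qquad\text{for }k\geqslant8\ell.$$

There are at least $m/2$ such steps, since $8\ell\leqslant m/2$. At the other steps Lemma 5 gives $\bar n_k\geqslant A/k$. As $\ell\geqslant\kappa/32$,

$$C\geqslant\sum_k\bar n_k\geqslant HA+\frac{m\ell}8\geqslant HA+\frac{m\kappa}{256}.\qquad∎$$

PROOF OF THEOREM 3. The calculation of $B$ in the preceding proof applies unchanged, so $B=HA$ and $C_{\rm all}\geqslant HA/e$.

Fix $0<\theta<1/2$. First run

$$n_k=1+\Big\lceil\frac A{e(1-2\theta)C_k}\Big\rceil$$

paths to step $k$. If some step shows two distinct values, let $k$ be the first such step, and estimate $\mathbf E[X_k]$ by the average of $\lceil A/(\theta C_k)\rceil$ fresh paths of length $k$. Estimate every other cashflow by its first observed value. Report the sum. The cost is at most

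$$\frac{HA}{e(1-2\theta)}+\frac A\theta+3C_m.\tag{12}$$

Suppose that only $X_k$ is random, with mean $\mu_k$ and variance $\sigma^2$. The target is $\sigma^2C_k/A$. The mean squared error is at most

$$\theta\,\frac{\sigma^2C_k}A+\sum_x\mathbf P[X_k=x]^{n_k}(x-\mu_k)^2,$$

where the sum is over atoms.

Atoms of mass at most $1/2$ contribute at most $2^{1-n_k}\sigma^2$. This is at most $\theta\sigma^2C_k/A$ once $A/C_m$ exceeds a constant depending only on $\theta$. There is at most one other atom $x$, of mass $1-p$, say. The Cauchy–Schwarz inequality gives $(x-\mu_k)^2\leqslant\sigma^2p/(1-p)$, so this atom contributes at most

$$\sigma^2p(1-p)^{n_k-1}\leqslant\frac{\sigma^2}{e(n_k-1)}\leqslant(1-2\theta)\frac{\sigma^2C_k}A.$$

The target is therefore met. Divide (12) by $HA$, pass to the limit, and let $\theta\downarrow0$. ∎

PROOF OF LEMMA 2. Let $I=\sum_k\gamma_k^2/n_k$, which we may assume is positive. For $\lambda,\epsilon>0$, put

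$$s_k=\frac{\lambda\gamma_k^2}{In_k^2}+\epsilon,\qquad p_k=\frac{s_k}{1+s_k}.$$

Let $\xi_k$ be independent Bernoulli$(p_k)$ variables, and let $\zeta_k=\xi_k/\sqrt{p_k(1-p_k)}$. Consider the two laws with cashflow vectors $\pm\mathbf L\boldsymbol\zeta$. Both have covariance $\boldsymbol\Sigma$. Their values of $\mu$ are $\pm\delta$, where

$$\delta=\sum_k\gamma_k\sqrt{s_k}\geqslant\sqrt{\lambda I}.$$

Run the method under both laws with the same variables $\xi_{ik}$ and the same random numbers, obtaining $\hat\mu^+$ and $\hat\mu^-$. With those random numbers, also run it on cashflows that are all zero. Let $N_k^0$ be the number of paths reaching step $k$ in this third run. Let $E$ be the event that $\xi_{ik}=0$ for every path $i$ and step $k$ simulated in the third run. Since $\mathbf L$ is lower triangular, all three runs coincide on $E$.

The third run is independent of the $\xi_{ik}$, and $1-p_k\geqslant e^{-s_k}$. Jensen's inequality gives

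$$\mathbf P[E]=\mathbf E\Big[\prod_k(1-p_k)^{N_k^0}\Big]\geqslant\exp\Big(-\sum_ks_kn_k^0\Big)\geqslant e^{-\lambda'},\qquad\lambda'=\lambda+\epsilon\sum_kn_k.$$

On $E$ we have $(\hat\mu^+-\delta)^2+(\hat\mu^-+\delta)^2\geqslant2\delta^2$. Hence $R\geqslant\lambda Ie^{-\lambda'}$. Let $\epsilon\downarrow0$ and take $\lambda=1$ to obtain the first claim.

Now suppose that the method is unbiased and $R<\infty$. The difference $V=\hat\mu^+-\hat\mu^-$ has mean $2\delta$ and variance at most $4R$, and it vanishes on $E$. By the Cauchy–Schwarz inequality,

$$4\delta^2\leqslant(1-\mathbf P[E])\,\mathbf E[V^2]\leqslant(1-e^{-\lambda'})(4R+4\delta^2).$$

Thus $R\geqslant\lambda I/(e^{\lambda'}-1)$. Let $\epsilon\downarrow0$ and then $\lambda\downarrow0$. ∎

PROOF OF LEMMA 3. Let $\mathbf G=\operatorname{diag}(\mathbf g)$ and

$$\mathcal S=\Big\{y\in\mathbb R^N:\sum_i\sqrt{g_i}\,y_i=0,\ \sum_i\sqrt{g_i}\,y_it_i=0\Big\}.$$

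This space has dimension at least $J$. Let $\pi_i$ be the orthogonal projection of the $i$th unit vector onto $\mathcal S$. Below, operators act on $\mathcal S$ and sums omit the indices with $\pi_i=0$. We have $\sum_i\pi_i\pi_i^\top=\mathbf I$ and $\sum_i\sqrt{g_i}\,\pi_i=0$. For positive definite $\mathbf Q$, define the positive definite operator

$$M(\mathbf Q)=\sum_i\frac{g_i\,\pi_i\pi_i^\top}{\pi_i^\top\mathbf Q\pi_i}.\tag{13}$$

The map $M$ reverses the semidefinite order, as does the inverse square root. Thus $\mathbf Q\mapsto M(\mathbf Q)^{-1/2}$ preserves order, and it is homogeneous of degree $1/2$.

Set $\mathbf Q_0=\mathbf I$, $\mathbf Q_{h+1}=M(\mathbf Q_h)^{-1/2}$, and $\rho=(\min_ig_i)^{-1/2}$. Since $\|\pi_i\|\leqslant1$ and $\operatorname{tr}M(\mathbf I)\leqslant1$, we have $\rho^{-2}\mathbf I\preceq M(\mathbf I)\preceq\mathbf I$. By induction,

$$\mathbf Q_h\preceq\mathbf Q_{h+1}\preceq\rho^{2^{-h}}\mathbf Q_h.$$

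Take the least $h$ with $\rho^{2^{-h}}\leqslant J/(J-1)$, and let $\mathbf Q=\mathbf Q_{h+1}$. Then $M(\mathbf Q)\preceq M(\mathbf Q_h)=\mathbf Q^{-2}$, and

$$\operatorname{tr}\mathbf Q^{-1}=\operatorname{tr}(\mathbf QM(\mathbf Q_h))=\sum_ig_i\frac{\pi_i^\top\mathbf Q\pi_i}{\pi_i^\top\mathbf Q_h\pi_i}\leqslant\frac J{J-1}.$$

Because $\operatorname{tr}\mathbf Q\cdot\operatorname{tr}\mathbf Q^{-1}\geqslant J^2$, it follows that $\operatorname{tr}\mathbf Q\geqslant J(J-1)$.

Now define

$$b_i=\pi_i^\top\mathbf Q\pi_i,\qquad y_i=-\frac{\sqrt{g_i}}{b_i}\mathbf Q\pi_i,\qquad z_i=\mathbf G^{1/2}y_i.\tag{14}$$

These satisfy

$$\sum_ib_i=\operatorname{tr}\mathbf Q,\qquad\sum_ib_iy_i=0,\qquad\sum_ib_iy_iy_i^\top=\mathbf QM(\mathbf Q)\mathbf Q\preceq\mathbf I.$$

As $y_i\in\mathcal S$, moving $\mathbf g$ in direction $z_i$ preserves both the total weight and the weighted average of the $t$'s. The $i$th coordinate of $z_i$ is $-g_i$. So the largest $s_i$ with $\mathbf g+s_iz_i\geqslant\mathbf 0$ lies in $(0,1]$, and that vector has a zero entry.

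Let $\mathbf w=\mathbf g+s_iz_i$ with probability $b_i/(s_iT)$, where $T=\sum_jb_j/s_j\geqslant\operatorname{tr}\mathbf Q$. Then $\mathbf E[\mathbf w-\mathbf g]=T^{-1}\sum_ib_iz_i=0$, and

$$\mathbf E[((\mathbf w-\mathbf g)^\top\mathbf f)^2]=\frac1T\sum_ib_is_i(y_i^\top\mathbf G^{1/2}\mathbf f)^2\leqslant\frac{\|\mathbf G^{1/2}\mathbf f\|^2}{J(J-1)}.\qquad∎$$

PROOF OF LEMMA 4. The bound on the path counts holds by construction. Divide the removals before step $k$ into stages $j=n_{k-1},n_{k-1}-1,\dots,n_k+1$. At stage $j$, apply Lemma 3 if exactly $j+k$ paths are live, and otherwise do nothing. By induction, at most $j+k$ paths are live when stage $j$ begins, so this describes the method. In each application, $d=k-1$ and $J=j\geqslant2$.

For the analysis, complete all $n_1$ paths, and let $\mathcal G$ be the sigma-algebra that they generate. Conditionally on $\mathcal G$, the weight vector is a martingale over the successive stages. In particular, every weight has conditional expectation $1/n_1$ at every stage.

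Let $\Delta_i^{kj}$ be the change in the weight of path $i$ at stage $j$ before step $k$. This change applies to all cashflows from step $k$ onward, so

$$\hat\mu=\frac1{n_1}\sum_iY_{i1}+\sum_{k=2}^m\ \sum_{j=n_k+1}^{n_{k-1}}\ \sum_i\Delta_i^{kj}Y_{ik}.\tag{15}$$

The terms indexed by $(k,j)$ are martingale differences given $\mathcal G$. They have mean zero and are orthogonal to one another and to the first term. This proves unbiasedness.

Let $R_k$ be the residual from the population regression of $Y_k$ on $1,X_1,\dots,X_{k-1}$, so that $\mathbf E[R_k^2]=r_k$. Exact balance allows us to replace $Y_{ik}$ by $R_{ik}$ in the $(k,j)$ term. Apply (8) conditionally on $\mathcal G$ and the earlier stages. With $\mathbf g$ denoting the weights entering the stage, the second moment of that term is at most

$$\frac{\mathbf E[\sum_ig_iR_{ik}^2]}{j(j-1)}=\frac{r_k}{j(j-1)}.$$

Summing over $j$ gives $r_k(1/n_k-1/n_{k-1})$. The first term of (15) has variance $r_1/n_1$. By (1), the total is at most $F(\mathbf r,\mathbf n)$. ∎

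PROOF OF LEMMA 5. Let $\nu$ be the expected number in question and $P=\mathbf P[E]$, which we may assume is positive. Form a second law by adding $x\xi\mathbf 1_E$ to $X_k$, where $x>0$ and $\xi$ is an independent Bernoulli$(p)$ variable. This raises the mean by $xpP$.

Couple the two runs, with outputs $\hat\mu$ and $\hat\mu'$. They agree unless the first run takes to step $k$ a path that lies in $E$ and has $\xi=1$. The first run is independent of the $\xi$'s, so this has probability at most $p\nu$. Unbiasedness and the Cauchy–Schwarz inequality give

$$xpP=\mathbf E[\hat\mu'-\hat\mu]\leqslant\sqrt{p\nu}\,\Big(\sqrt{\mathbf{Var}[\hat\mu']}+\sqrt{\mathbf{Var}[\hat\mu]}+xpP\Big).$$

As $x\to\infty$, the tail variances of the second law, divided by $x^2$, converge to $pP(1-pP)\mathbf 1^{(k)}$. Lemma 1 and the assumed guarantee therefore give $\limsup\mathbf{Var}[\hat\mu']/x^2\leqslant pPC_k/A$. Dividing by $xp$ and letting $x\to\infty$, we obtain

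$$P\leqslant\sqrt\nu\,\big(\sqrt{PC_k/A}+\sqrt p\,P\big).$$

Let $p\downarrow0$. ∎

PROOF OF THEOREM 4. (a) Let $S=(1-\alpha H)C-D\geqslant0$. Simulate $N=\lfloor\sqrt{S/C_m}\rfloor$ complete pilot paths, at cost $NC_m\leqslant S$. Let $\hat{\mathbf r}$ be the residual profile of their empirical covariance matrix, or zero if $N=0$. Let $\hat{\mathbf q}$ be the lexicographically first minimizer of $F(\hat{\mathbf r},\cdot)$ over

$$\mathcal Q_C=\{\mathbf q\in\mathcal N(1-(D+NC_m)/C):q_k\geqslant\alpha/C_k\text{ for all }k\}.$$

This set is compact and contains the floor $\mathbf q^f=(\alpha/C_k)_k$. Run balanced stopping on fresh paths with $n_k=\lceil C\hat q_k\rceil$. The total cost is at most $C$.

Given the pilot, the estimate is unbiased with variance at most $F(\mathbf r,\hat{\mathbf q})/C$. By (10) and (3),

$$C\,\mathbf{Var}[\hat\mu]\leqslant\mathbf E[F(\mathbf r,\hat{\mathbf q})],\qquad F(\mathbf r,\hat{\mathbf q})\leqslant\Phi(\mathbf r)/\alpha.\tag{16}$$

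As $C\to\infty$, we have $N\to\infty$ and $\hat{\mathbf r}\to\mathbf r$ in probability. This is true even for singular $\boldsymbol\Sigma$. Every affine relation that holds in the population holds almost surely in the sample, so each regression can be restricted to a maximal set of predictors with nonsingular covariance, and then the law of large numbers applies. Consequently $F(\hat{\mathbf r},\mathbf q)-F(\mathbf r,\mathbf q)\to0$ in probability, uniformly over $\mathbf q\geqslant\mathbf q^f$.

Let $\mathbf q^\circ$ solve (9), and put $t=(D+NC_m)/((1-\alpha H)C)\leqslant1$. Then $(1-t)\mathbf q^\circ+t\mathbf q^f\in\mathcal Q_C$ and $t\to0$. Comparing $\hat{\mathbf q}$ with this point gives $F(\mathbf r,\hat{\mathbf q})\leqslant\Psi_\alpha(\boldsymbol\Sigma)+o_{\mathbf P}(1)$. Bounded convergence in (16) completes part (a).

(b) We use the sequential information inequality of Wolfowitz (1947), verifying it directly. Let $\bar n_k$ be the expected number of paths reaching step $k$ under the given Gaussian law. By Lemma 5, $\bar{\mathbf n}/C$ is feasible for (9). It therefore suffices to show that

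$$\mathbf{Var}[\hat\mu]\geqslant I\triangleq\sum_k\gamma_k^2/\bar n_k.$$

Write the cashflow vector as its mean plus $\mathbf L\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal. Since $\mathbf L$ is invertible, simulating step $k$ reveals $\xi_k$. Shift the mean of each $\xi_k$ by $\theta h_k$, where $h_k=\gamma_k/\bar n_k$. This shifts $\mu$ by $\theta I$. The likelihood ratio of the run is

$$\Lambda_\theta=\exp(\theta U-\theta^2V/2),\qquad U=\sum h_k\xi_{ik},\qquad V=\sum h_k^2,$$

where the sums are over the simulated pairs $(i,k)$.

The number of terms is bounded by $C/\min_kc_k$, and the terms of $U$, taken in the order simulated, are martingale differences. Hence $\mathbf E[U^2]=\mathbf E[V]=I$. By dominated convergence, $(\Lambda_\theta-1)/\theta\to U$ in $L^2$. Unbiasedness gives $\mathbf E[(\hat\mu-\mu)(\Lambda_\theta-1)]=\theta I$, and so $\mathbf E[(\hat\mu-\mu)U]=I$. The Cauchy–Schwarz inequality yields $\mathbf{Var}[\hat\mu]\geqslant I$. ∎

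## APPENDIX B: ALGORITHM

*Step* 1. Choose the allocation. Use (6) for a given specification, perturbing $\mathcal K$ as in the proof of Theorem 1 if $a_m^\circ=0$. If nothing is known, use $n_k=\lceil A/C_k\rceil$, or use the pilot rule in the proof of Theorem 4.

*Step* 2. Simulate the first step of $n_1$ paths. Give each weight $1/n_1$, and let $\hat\mu$ be the average of the first cashflows.

*Step* 3. For $k=2,\dots,m$:

(a) While the number $N$ of live paths exceeds $n_k+k$, do the following.

  (i) Form $\mathcal S$ and the $\pi_i$ from the current weights and the first $k-1$ cashflows, and set $J=N-k$.

  (ii) Starting from $\mathbf Q=\mathbf I$, apply $\mathbf Q\leftarrow M(\mathbf Q)^{-1/2}$ a total of $h+1$ times, with $M$ as in (13) and $h$ as in the proof of Lemma 3.

  (iii) Compute $b_i$ and $z_i$ from (14), and the largest step sizes $s_i$ that keep the weights nonnegative.

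  (iv) Draw $i$ with probability proportional to $b_i/s_i$, add $s_iz_i$ to the weights, and stop the paths of weight zero.

(b) Simulate step $k$ on the live paths, and add the weighted average of $X_k$ to $\hat\mu$.

*Step* 4. Report $\hat\mu$.
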